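# How Sequential Is the Distributed Alternating Direction Method of Multipliers?

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the distributed ADMM of Wei and Ozdaglar, the agents update one after another, so a single sweep can carry information across the whole network. We ask how far this information really travels. For every network, fixed ordering, penalty and choice of closed proper convex costs, we show that influence advances at most one hop per sweep, up to a Gaussian tail. On periodic networks we find the exact worst-case speed in each rational direction. It is the same for all orderings, and equals the asymptotic standard deviation per step of the simple random walk. When a saddle point exists, we also reproduce $k$ sweeps to relative accuracy $\epsilon$ in $k+O(\sqrt{k\log(k/\epsilon)}+\log(k/\epsilon))$ parallel rounds, using messages of $k$ numbers. For $\log k\ll\log(1/\epsilon)\ll k$, the optimal number of rounds in the worst case over networks is $k+(2+o(1))\sqrt{k\log(1/\epsilon)}$.**

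## I. Introduction

Wei and Ozdaglar [17] proposed a version of the Alternating Direction Method of Multipliers (ADMM) for minimizing a sum of convex costs held by $N$ agents in a network. They proved an $O(1/k)$ rate, where $k$ counts *sweeps*. In a sweep the agents update in a fixed order, each using the newest values of its neighbors. They compare the algorithm with incremental methods [2], in which one iterate visits all agents in each cycle.

The sequential order appears to have a benefit and a price. The benefit is reach: one sweep transmits information along every increasing path, however long. Distance arguments for synchronous methods therefore do not apply. The price is waiting: on a ring in its natural order, or on a complete graph, $k$ sweeps form a chain of $Nk$ dependent updates. In this paper we show that, up to exponentially small errors, neither effect is present. We prove three results, for closed proper convex costs and any fixed ordering and penalty.

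- After $k$ sweeps, a change in the costs or in the initial point has an effect at distance $r\ge k$ that is damped by a factor $e^{-c(r-k)^2/r}$. The constants are independent of $N$ and of the degrees (Theorem 4.3).
- On a periodic network the true speed can be lower. In each rational direction, its worst-case value over the costs is determined exactly by the simple random walk (Theorem 4.5). On the $m$-dimensional grid it is $1/\sqrt m$ in the Euclidean metric, even for the lexicographic ordering.
- If a saddle point exists, a synchronous algorithm reproduces sweep $k$ in $r\ge k$ rounds with relative error $2^{-(k+r-1)}\binom{k+r-1}{r}$, up to polynomial factors. No protocol does better in the worst case (Theorem 5.2). With messages of logarithmic length, $(1+\eta)k$ rounds plus a logarithmic term suffice, for any fixed $\eta>0$ (Corollary 5.3).

Earlier work reduces the waiting in two ways. Mota et al. [13] order the agents by a coloring, so that a sweep takes one stage per color. Other authors pass to different iterations, which are randomized [18] or parallel [11]. We keep the trajectory of an arbitrary ordering and use asymptotically one round per sweep. The effect of the network on synchronous ADMM has been studied spectrally, and França and Bento [5] relate its rate on quadratic problems to the random walk. Decay of sensitivity with distance is known for the *solutions* of certain network problems under regularity conditions [14], [16]. A consensus solution has no such decay, and our results concern the iterates. We know of no earlier propagation bound or round-complexity result for the sequential algorithm.

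Several of our tools are borrowed. The energy in Lemma 4.1 is that of [17]. Writing an agent's step as a reflection follows the analysis of the primal-dual method of multipliers in [15]. Exponential weights come from heat kernel estimates [4], and speed limits with exponentially small leakage go back to [9]. The correctors in Theorem 4.5 are those of periodic homogenization [1], [7]. Iterating on whole trajectories is waveform relaxation [8]. Parallel simulations of other sequential processes appear in [3], [10].

Section II states the model. Section III rewrites the algorithm in terms of messages and presents its parallel version. Section IV analyzes propagation, Section V counts rounds, and Section VI concludes.

**Basic Notation and Notions:**

We write $x'$ for the transpose, $j\sim i$ for adjacent agents, and $d_i$ for the degree of $i$. For a set $U$ of agents, $\|x\|_U^2=\sum_{i\in U}d_ix_i^2$. Other norms are Euclidean unless defined otherwise. Logarithms are natural.

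## II. Formulation

Let $G=\{V,E\}$ be a connected simple graph whose $N\ge2$ agents are numbered $1,\dots,N$. We call this numbering the *ordering*. An edge is written $e_{ij}$ with $i<j$. Let $A$ be the incidence matrix, so that $(Ax)_{ij}=x_i-x_j$, and let $B=\min\{0,A\}$ entrywise. The agents solve

$$\min_x\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad Ax=0. \tag{1}$$

*Assumption 1: (Convexity)* Each $f_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex.

*Assumption 2: (Saddle Point)* The Lagrangian $\sum_i f_i(x_i)-\lambda'Ax$ has a saddle point $(x^*,\lambda^*)$.

Assumption 1 holds throughout, while Assumption 2 is needed only in Section V. As in [17], the variables are scalar. The upper bounds and their proofs also hold for vector variables, with products read as inner products.

Given a penalty $\beta>0$, define

$$J_i(a)=\operatorname*{argmin}_x\ f_i(x)+\frac{\beta d_i}{2}(x-a)^2 .$$

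This proximal map is firmly nonexpansive: if two inputs differ by $a$ and their outputs differ by $x$, then $x(a-x)\ge0$. In particular $|x|\le|a|$.

An *$r$-round protocol* is a deterministic procedure of the following kind. Each agent initially knows the ordered graph, the parameters, its own cost, and the initial values on its own edges. In each of $r$ rounds, all agents simultaneously send arbitrary messages to their neighbors. Each agent then produces an output.

## III. Algorithm

### A. Preliminaries: The Sequential Algorithm

The algorithm of [17] starts from any $(x^0,\lambda^0)$. In sweep $k$, agents $i=1,\dots,N$ successively compute

$$\begin{aligned}x_i^k=\operatorname*{argmin}_x\ f_i(x)&+\frac\beta2\sum_{j\sim i,\ j<i}\Big(x_j^k-x-\frac{\lambda_{ji}^{k-1}}\beta\Big)^2\\&+\frac\beta2\sum_{j\sim i,\ j>i}\Big(x-x_j^{k-1}-\frac{\lambda_{ij}^{k-1}}\beta\Big)^2,\end{aligned}\tag{2}$$

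and the multipliers are updated by

$$\lambda_{ij}^k=\lambda_{ij}^{k-1}-\beta(x_i^k-x_j^k).\tag{3}$$

### B. Message Form

For each edge $e_{ij}$, set

$$z_{ij}^k=x_j^k+\lambda_{ij}^k/\beta,\qquad w_{ij}^k=x_j^k-\lambda_{ij}^k/\beta .$$

By (3), we also have $w_{ij}^k=x_i^k-\lambda_{ij}^{k-1}/\beta$ for $k\ge1$. Define the *inputs* of the two endpoints by

$$a_{ij}^k=z_{ij}^{k-1},\qquad a_{ji}^k=w_{ij}^k\qquad(i<j).\tag{4}$$

Let $\bar a_i^k=\frac1{d_i}\sum_{j\sim i}a_{ij}^k$. Then (2) is the first of the following relations, and the second defines the *outputs* of agent $i$:

$$x_i^k=J_i(\bar a_i^k),\qquad b_{ij}^k=2x_i^k-a_{ij}^k\quad(j\sim i).\tag{5}$$

Substitution gives

$$z_{ij}^k=b_{ji}^k,\qquad w_{ij}^k=\tfrac12w_{ij}^{k-1}+\tfrac12b_{ij}^k\qquad(i<j).\tag{6}$$

**Remarks**: An output sent to an earlier agent arrives exactly one sweep later. An output sent to a later agent arrives in parts, with the fraction $2^{-l-1}$ delayed by $l\ge0$ sweeps. Thus the *mean* delay is one sweep in both directions. This is the reason for the results below.

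We call $s=(z,w)$ the *state*. Evaluated in the order of the agents, (4)–(6) define a map $s^k=T(s^{k-1})$ on arbitrary states. On each edge put

$$y=\frac{z+w}2,\qquad\mu=\frac{z-w}2,\qquad Q=y^2+\mu^2=\frac{z^2+w^2}2,$$

and define $\|s\|^2=\sum_{e_{ij}}Q_{ij}$. A state formed from $(x,\lambda)$ has $\|s\|^2=\|Bx\|^2+\|\lambda\|^2/\beta^2$.

### C. Parallel Algorithm

Fix a horizon $k$. Each agent keeps a guess of its inputs for all $k$ sweeps.

A. Initialization: for each $e_{ij}$ and $1\le t\le k$, set $a_{ij}^t=z_{ij}^0$ and $a_{ji}^t=w_{ij}^0$.

B. In each of $r$ rounds, every agent $i$ applies (5) to its current guesses for $t=1,\dots,k$ and sends $b_{ij}^1,\dots,b_{ij}^k$ to each neighbor $j$. The endpoints of each $e_{ij}$ then replace their guesses by

$$\begin{aligned}a_{ij}^1&=z_{ij}^0,\qquad a_{ij}^t=b_{ji}^{t-1}\quad(t\ge2),\\ a_{ji}^t&=2^{-t}w_{ij}^0+\sum_{l=0}^{t-1}2^{-l-1}b_{ij}^{t-l}.\end{aligned}\tag{7}$$

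C. With $\hat a$ denoting the final guesses, agent $i$ outputs $\hat x_i^t=J_i\big(\frac1{d_i}\sum_{j\sim i}\hat a_{ij}^t\big)$.

The proximal evaluations within a round are mutually independent, so they can all be performed at once.

## IV. Propagation Analysis

We first compare two applications of $T$ with the same costs. In the next two lemmas, every variable denotes the *difference* between the two applications. A superscript $-$ marks values before the sweep.

*Lemma 4.1:* For any positive weights $\omega_i$,

$$0\le\sum_{e_{ij}}\omega_i\Big[Q^--Q-(x_i-y^-)^2-2\Big(\frac{\omega_j}{\omega_i}-1\Big)y\mu\Big].\tag{8}$$

Moreover,

$$\sum_{j\sim i}b_{ij}^2\le\sum_{j\sim i}a_{ij}^2,\qquad d_ix_i^2\le\sum_{j\sim i}a_{ij}^2,\tag{9}$$

$$\|s\|\le\|s^-\|,\qquad\|x\|_V\le2\|s^-\|.\tag{10}$$

*Proof:* Firm nonexpansiveness gives

$$\sum_{j\sim i}2x_i(a_{ij}-x_i)\ge0.\tag{11}$$

On an edge $e_{ij}$, relations (4)–(6) give $y=x_j$ and $\mu^-=\mu+x_i-y$. The edge contributes $2x_i(y^-+\mu-y)$ to (11) at $i$, and $-2y\mu$ at $j$. Expanding the squares shows that these two terms add up to $Q^--Q-(x_i-y^-)^2$. Multiplying (11) by $\omega_i$ and summing proves (8).

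The first part of (9) follows from (11) and $a_{ij}^2-b_{ij}^2=4x_i(a_{ij}-x_i)$. The second follows from $|x_i|\le|\bar a_i|$. Constant weights in (8) give $\|s\|\le\|s^-\|$. Finally, $\|x\|_V^2\le\sum_{e_{ij}}\big((z^-)^2+w^2\big)\le4\|s^-\|^2$. ■

We measure distance by functions whose squared increments are at most one on average.

*Definition:* Let $K\ge1$. A function $\phi:V\to\mathbb R$ is *$K$-slow* if there are numbers $u_{ij}\in[-K,K]$, one for each ordered adjacent pair, such that

$$(\phi_i-\phi_j)^2\le1+u_{ij}+u_{ji}\quad(i\sim j),\qquad\sum_{j\sim i}u_{ij}\le0\quad(i\in V).\tag{12}$$

The hop distance from any nonempty set is $1$-slow, with $u=0$.

*Lemma 4.2:* Let $\phi$ be $K$-slow and let $0\le\theta\le1/(20K)$. Define a norm on states by

$$|s|_\theta^2=\sum_{e_{ij}}e^{\theta\phi_i}\big(Q_{ij}-\theta u_{ij}y_{ij}^2\big).$$

Then $|s|_\theta^2\le e^{\theta+15K^2\theta^2}|s^-|_\theta^2$.

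*Proof:* Use (8) with $\omega_i=e^{\theta\phi_i}$, and put $\alpha=K\theta\le1/20$. On an edge let $g=\phi_j-\phi_i$, $\tau=e^{\theta g}$ and $\zeta=x_i-y^-$. Since $g^2\le3K$, we have $|\tau-1-\theta g|\le3\alpha^2$ and $|\tau-1|\le4\alpha$. Hence

$$\begin{aligned}-2(\tau-1)y\mu&\le\theta(\mu^2+g^2y^2)+3\alpha^2Q\\&\le(\theta+3\alpha^2)Q+\theta u_{ji}y^2+\theta u_{ij}y^2 .\end{aligned}$$

We assign the last two terms to the endpoints. Since $y=x_j$,

$$\theta u_{ji}y^2\le\theta u_{ji}\tau x_j^2+4\alpha^2Q .$$

Since $x_i=y^-+\zeta$,

$$\theta u_{ij}y^2=\theta u_{ij}x_i^2+\theta u_{ij}\big(y^2-(y^-)^2\big)-\theta u_{ij}(2y^-\zeta+\zeta^2).$$

The final term is at most $2\alpha^2Q^-+\zeta^2$, and this $\zeta^2$ is canceled by the term $-\zeta^2$ in (8). The terms assigned to the endpoints have total

$$\theta\sum_{e_{ij}}\big(\omega_iu_{ij}x_i^2+\omega_ju_{ji}x_j^2\big)=\theta\sum_i\omega_ix_i^2\sum_{j\sim i}u_{ij}\le0 .$$

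We are left with

$$|s|_\theta^2\le|s^-|_\theta^2+\sum_{e_{ij}}\omega_i\big[(\theta+7\alpha^2)Q+2\alpha^2Q^-\big].$$

Now $\sum\omega_iQ\le(1+2\alpha)|s|_\theta^2$, and likewise before the sweep. Using $\theta\le\alpha\le1/20$, we obtain

$$(1-\theta-10\alpha^2)\,|s|_\theta^2\le(1+2.2\alpha^2)\,|s^-|_\theta^2 .$$

The number $\nu=\theta+10\alpha^2$ is at most $1.5\alpha$, and $(1-\nu)^{-1}\le e^{\nu+\nu^2}$. The claim follows because $10+2.25+2.2<15$. ■

We now let the costs change as well. Consider two runs on the same ordered network with the same $\beta$, and mark the second by tildes. They *differ only inside $U$* if $f_i=\tilde f_i$ for $i\notin U$ and their initial states agree on all edges with no endpoint in $U$. The size of the change is

$$\Delta_k=\|s^0-\tilde s^0\|+2k\|\kappa\|_V,\qquad\kappa_i=\sup_a|J_i(a)-\tilde J_i(a)| .$$

For example, translating $f_i$ by $c$ gives $\kappa_i\le|c|$.

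*Theorem 4.3:* Let $\phi$ be $K$-slow, and let two runs differ only inside $\{\phi\le0\}$. Then for every ordering, every $\beta>0$ and all $r\ge k\ge1$,

$$\|x^k-\tilde x^k\|_{\{\phi\ge r\}}\le3\Delta_k\exp\Big(-\frac{(r-k)^2}{120K^2r}\Big).\tag{13}$$

*Proof:* Take $\theta=(r-k)/(30K^2r)$ and $\gamma=e^{(\theta+15K^2\theta^2)/2}$. The weights $\omega_i=e^{\theta\phi_i}$ of adjacent agents differ by a factor at most $1.1$. Also, $|s|_\theta^2$ lies between $0.95$ and $1.05$ times $\sum\omega_iQ$. Hence $|s|_\theta\le1.1\|s\|$ for states supported on edges that meet $\{\phi\le0\}$.

In sweep $t$, let $\varepsilon_i$ be the value of $\tilde J_i-J_i$ at the mean input of agent $i$ in the second run. Let the state $\sigma_1$ have $z=0$, $w_{ij}=2\varepsilon_i$, and let $\sigma_2$ have $z_{ij}=2\varepsilon_j$, $w=0$. By induction along the ordering, a sweep with the first costs started from $\tilde s^{t-1}+\sigma_1$ produces the inputs $\tilde a^t$. Therefore

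$$\tilde s^t=T(\tilde s^{t-1}+\sigma_1)+\sigma_2,\qquad\|\sigma_1\|+\|\sigma_2\|\le2\|\kappa\|_V .$$

Both perturbations are supported on edges that meet $\{\phi\le0\}$. Lemma 4.2 and induction on $t$ give $|s^t-\tilde s^t|_\theta\le1.1\gamma^k\Delta_k$ for $t\le k$.

Agents with $\phi_i\ge r$ have the same cost in both runs, so (9) applies to them. With (4), this gives

$$\begin{aligned}e^{\theta r}\|x^k-\tilde x^k\|_{\{\phi\ge r\}}^2&\le\sum_{e_{ij}}\big[\omega_i(z^{k-1}-\tilde z^{k-1})^2+\omega_j(w^k-\tilde w^k)^2\big]\\&\le\frac{4.2}{0.95}(1.1\gamma^k\Delta_k)^2\le9\gamma^{2k}\Delta_k^2 .\end{aligned}$$

Finally, $\gamma^{2k}e^{-\theta r}\le e^{-\theta(r-k)/2}$, which yields (13). ■

*Corollary 4.4:* Let $\phi$ be $K$-slow with $\phi_j\le0$ and $\phi_i\ge r\ge1$. Give agent $j$ the cost $\frac12(x-1)^2$ and all others the cost $\frac12x^2$, so that the solution is $1/N$. Start from zero. For every ordering and penalty, $|x_i^k|\le1/(2N)$ whenever

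$$1\le k\le r-11K\sqrt{r\log(12rN^2)} .$$

*Proof:* Compare with the run in which all costs are $\frac12x^2$, which stays at zero. Here $\kappa_j\le1$, so $\Delta_k\le2rN$. Apply (13). ■

Thus a network of diameter $r$ needs $r-O(\sqrt{r\log N})$ sweeps on this problem. This includes the ring in its natural order, around which an incremental method passes its iterate in one cycle.

We next show that slow functions give the exact speed on periodic networks. Fix a finite set $C$ and a finite list $E_0$ of triples $(c,c_1,\delta)\in C\times C\times\mathbb Z^m$. For each triple and each $p\in\mathbb Z^m$, join $(c,p)$ to $(c_1,p+\delta)$. Assume that the resulting graph is simple and connected, and let $G_n$ be its reduction modulo $n$. For $\xi\in\mathbb Z^m$ whose entries have greatest common divisor one, define $v\ge0$ by

$$v^2=\min_{\chi\in\mathbb R^C}\frac1{|E_0|}\sum_{(c,c_1,\delta)\in E_0}(\xi'\delta+\chi_{c_1}-\chi_c)^2.\tag{14}$$

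Connectivity gives $v>0$. The number $v^2$ is the asymptotic variance per step of $\xi'p$ under the simple random walk [7], although we use only (14). For an agent $i=(c,p)$ of $G_n$, let $D_i$ be the distance from $\xi'p$ to $n\mathbb Z$.

*Theorem 4.5:* Fix $C$, $E_0$, $\xi$ and $\eta\in(0,1)$. There are $c_0>0$ and $k_0$ such that the following hold for all $k\ge k_0$, $n\ge4vk$, $\beta>0$ and all orderings of $G_n$, with $U=\{D\le k^{3/4}\}$.

(a) Any two runs that differ only inside $U$ satisfy

$$\|x^k-\tilde x^k\|_{\{D\ge(1+\eta)vk\}}\le e^{-c_0k}\Delta_k .$$

(b) Some two runs with zero costs differ only inside $U$ and satisfy

$$\|x^k-\tilde x^k\|_{\{D\ge(1-\eta)vk\}}\ge(1-\eta)\Delta_k>0 .$$

*Proof:* All implied constants below are independent of $n$, $\beta$ and the ordering. Let $\chi$ attain (14). Give agent $i=(c,p)$ the phase $\varphi_i=(\xi'p+\chi_c)/v$ on the circle of length $n/v$. Its distance $|\varphi_i|$ from zero is $D_i/v+O(1)$.

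For an edge from $i=(c,p)$ to $j=(c_1,p+\delta)$, put $g_{ij}=-g_{ji}=(\xi'\delta+\chi_{c_1}-\chi_c)/v$, so that $\varphi_j=\varphi_i+g_{ij}$. Optimality of $\chi$ gives $\sum_{j\sim i}g_{ij}=0$, and $g^2$ has mean one over $E_0$. Set

$$u_{ij}=\tfrac12(g_{ij}^2-1)+\psi_j-\psi_i,$$

where $\psi_i$ depends only on the component $c$ of $i$. The equations $\sum_{j\sim i}u_{ij}=0$ form a Laplacian system for $\psi$ on a connected multigraph with vertex set $C$. Its right-hand side sums to $\sum_{E_0}(g^2-1)=0$, so it is solvable. We thus have bounded $g$ and $u$ with

$$\sum_{j\sim i}g_{ij}=\sum_{j\sim i}u_{ij}=0,\qquad g_{ij}^2=1+u_{ij}+u_{ji}.\tag{15}$$

(a) By (15), the function $\phi_i=|\varphi_i|-2k^{3/4}/v$ is $K$-slow for a constant $K$. For large $k$, it is nonpositive on $U$ and at least $(1+\eta/2)k$ on $\{D\ge(1+\eta)vk\}$. Apply Theorem 4.3.

(b) We construct a traveling wave. Fix a nonzero smooth function $h_0$ supported in $[-1,1]$. Let $\Lambda=k^{2/3}$ and $h(\cdot)=h_0(\cdot/\Lambda)$, regarded as a function on the circle, with derivative $\dot h$. For all ordered adjacent pairs and integers $t$, define trial inputs

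$$a_{ij}^t=(1-g_{ij})h(\varphi_i-t)-u_{ij}\dot h(\varphi_i-t).$$

With zero costs, $J_i$ is the identity. By (15), the estimates and outputs that (5) assigns to these inputs are

$$X_i^t=h(\varphi_i-t),\qquad b_{ij}^t=(1+g_{ij})h(\varphi_i-t)+u_{ij}\dot h(\varphi_i-t).$$

Taylor expansion at $\varphi_i-t$ and (15) give

$$a_{ji}^{t+1}=(1+g_{ij})h+(g_{ij}^2-1-u_{ji})\dot h+O(\Lambda^{-2})=b_{ij}^t+O(\Lambda^{-2}).$$

We also have $a_{ji}^{t+1}-2a_{ji}^t+a_{ji}^{t-1}=O(\Lambda^{-2})$.

Define two sequences of states by their entries on $e_{ij}$, $i<j$:

$$\hat s^t=(b_{ji}^t,\ a_{ji}^t),\qquad\check s^{t-1}=(a_{ij}^t,\ 2a_{ji}^t-b_{ij}^t).$$

By (4)–(6), $T(\check s^{t-1})=\hat s^t$ exactly, and this sweep has estimates $X^t$. By the two expansions, each entry of $\check s^{t-1}-\hat s^{t-1}$ is $O(\Lambda^{-2})$. Every residue of $\xi'p$ modulo $n$ is taken by $n^{m-1}$ points $p$. Hence only $O(Z)$ of these entries are nonzero, where $Z=\Lambda n^{m-1}$.

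Start one run from zero and the other from $\hat s^0$. The latter state comes from $x^0=X^0$ and $\lambda_{ij}^0=\beta(X_j^0-a_{ji}^0)$. For large $k$ the runs differ only inside $U$. Adding the errors of the $k$ sweeps by (10), the nonzero run satisfies

$$\|x^k-X^k\|_V=O(k\Lambda^{-2}\sqrt Z)=o(\sqrt Z).$$

The values of $h$ at adjacent agents differ by $O(1/\Lambda)$, and $g^2$ has mean one. Riemann sums therefore show that both $\|X^k\|_V^2$ and

$$\Delta_k^2=\|\hat s^0\|^2=\sum_{e_{ij}}(1+g_{ij}^2)h(\varphi_j)^2+o(Z)$$

equal $\big(2|E_0|\,v\int h_0^2+o(1)\big)Z$. Finally, $X^k$ is supported where $|\varphi_i-k|\le\Lambda$, and this set lies in $\{D\ge(1-\eta)vk\}$ for large $k$. ■

For the $m$-dimensional grid, $v=\|\xi\|/\sqrt m$. For a ring with $L$ leaves attached to each node, $v=1/\sqrt{L+1}$. The speed can thus be far below one hop per sweep, whatever the ordering.

## V. Convergence Analysis of the Parallel Algorithm

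Let Assumption 2 hold, and let $s^*$ be the state formed from $(x^*,\lambda^*)$. Since $(A'\lambda^*)_i\in\partial f_i(x_i^*)$ and $Ax^*=0$, we have $T(s^*)=s^*$. We measure errors relative to

$$R=\|s^0-s^*\|=\Big(\|B(x^0-x^*)\|^2+\frac{\|\lambda^0-\lambda^*\|^2}{\beta^2}\Big)^{1/2}.$$

In this notation, the bound in [17, Theorem 4.4] is $\beta R^2/(2k)$.

For integers $r\ge H\ge0$ with $r\ge1$, and with $0^0=1$, let

$$\Gamma(H,r)=\frac{(H+r)^{H+r}}{(2H)^H(2r)^r}.$$

We use two standard estimates, from [6, Theorem 1] and [12, Ch. 10, Lemma 7] respectively:

$$\Gamma(H,r)\le e^{-\frac{(r-H)^2}{2(r+H)}},\qquad\Gamma(H,r)\le\sqrt{8(H+1)}\ 2^{-(H+r)}\binom{H+r}{r}.\tag{16}$$

The first implies, for $\ell>0$,

$$\Gamma(H,r)\le e^{-\ell}\quad\text{whenever}\quad r\ge H+2\sqrt{H\ell}+2\ell.\tag{17}$$

*Lemma 5.1:* Let $a$ be the array of true inputs in sweeps $1,\dots,k$. After $r\ge\max\{1,k-1\}$ rounds of the parallel algorithm,

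$$\max_{t\le k}\|\hat x^t-x^t\|_V\le\|\hat a-a\|\le\sqrt{8k}\,R\,\Gamma(k-1,r).$$

*Proof:* The first inequality is (9). For the second, fix $\rho\in(0,1]$ and give arrays the norm $\|a\|_\rho^2=\sum_{t=1}^k\rho^{2(t-1)}\|a^t\|^2$. By (4)–(6), the true array is a fixed point of a round.

By (9), the passage from inputs to outputs is nonexpansive in this norm. In (7), each output sequence determines one input sequence. The delay has gain at most $\rho$. By the triangle inequality, the geometric sum has gain at most

$$\sum_{l\ge0}2^{-l-1}\rho^l=\frac1{2-\rho}.$$

Since $\rho(2-\rho)\le1$, a round is Lipschitz with constant $1/(2-\rho)$.

By (10), $\|s^t-s^0\|\le2R$. The squared Euclidean error of the initial guess is therefore at most $\sum_{t=1}^k2\|s^t-s^0\|^2\le8kR^2$. It follows that

$$\|\hat a-a\|\le\rho^{-(k-1)}(2-\rho)^{-r}\sqrt{8k}\,R .$$

Take $\rho=2(k-1)/(k-1+r)$, or let $\rho\to0$ if $k=1$. ■

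*Theorem 5.2:* Let Assumptions 1 and 2 hold, let $r\ge k\ge1$, and put

$$\pi(k,r)=2^{-(k+r-1)}\binom{k+r-1}{r}.$$

(a) For every network, ordering and penalty, $r$ rounds of the parallel algorithm give

$$\max_{t\le k}\|\hat x^t-x^t\|_V\le8k\,\pi(k,r)\,R .$$

For $\epsilon\in(0,1)$, the error is at most $\epsilon R$ once $r\ge k+2\sqrt{k\ell}+2\ell$, where $\ell=\log(\sqrt{8k}/\epsilon)$.

(b) For every $r$-round protocol, there is an instance on a path for which its output $\hat x$ satisfies

$$\|\hat x-x^k\|_V\ge\frac{\pi(k,r)}{2\sqrt{r+1}}\,R>0 .$$

(c) If $k\to\infty$ and $\log k\ll\log(1/\epsilon)\ll k$, the least number of rounds that guarantees error $\epsilon R$ on all instances is

$$k+(2+o(1))\sqrt{k\log(1/\epsilon)} .$$

*Proof:* Part (a) follows from Lemma 5.1, (16) and (17).

For (b), take the path $1,\dots,r+2$ in its natural order and start from zero. Let $f_1(x)=\frac\beta2(x-c)^2$ with $c=\pm1$, and let all other costs vanish. Then $x_i^*=c$, $\lambda^*=0$ and $R=\sqrt{r+1}$.

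By (5), $b_{12}^t=c$ for all $t\ge1$, and every interior agent forwards its input unchanged: $b_{i,i+1}^t=a_{i,i-1}^t$. Each of the $r+1$ edges convolves this sequence with $(2^{-l-1})_{l\ge0}$. The last agent's estimate equals its input, so

$$x_{r+2}^k=c\sum_{l=0}^{k-1}\binom{l+r}{r}2^{-(l+r+1)} .$$

The last term of the sum is $\pi(k,r)/2$. Agent $r+2$ is at distance $r+1$ from agent 1, so its output after $r$ rounds is the same for both signs of $c$. For one sign, its error is at least $\pi(k,r)/2$.

For (c), fix $q>0$ and let $r=k+\lceil q\sqrt{k\log(1/\epsilon)}\rceil$. Stirling's formula gives $\log(1/\pi(k,r))=(q^2/4+o(1))\log(1/\epsilon)$. The polynomial factors in (a) and (b) are $\epsilon^{o(1)}$. Hence $r$ rounds eventually suffice if $q>2$, while $r$ or fewer rounds fail if $q<2$. ■

The algorithm above sends $k$ numbers per message. Restarting it shortens the messages at a small cost in rounds.

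*Corollary 5.3:* Let Assumptions 1 and 2 hold, let $\epsilon,\eta\in(0,1)$, and put $\ell=\log(28k^{3/2}/\epsilon)$. All of $x^1,\dots,x^k$ can be computed with error at most $\epsilon R$ in $(1+5\eta)k+O(\ell/\eta^2)$ rounds. In each round, an agent makes $O(\ell/\eta^2)$ independent proximal evaluations and sends as many numbers to each neighbor.

*Proof:* Divide the sweeps into blocks of length $H=\min\{k,\lceil\ell/\eta^2\rceil\}$. For each block, run the parallel algorithm with horizon $H+1$ for $\lceil H+2\sqrt{H\ell}+2\ell\rceil$ rounds. Restart from the state $(\hat a_{ij}^{H+1},\hat a_{ji}^H)$, whose entries are already held by the agents that need them. There are $\lceil k/H\rceil$ blocks, which gives the stated counts.

Let $\epsilon_1=\epsilon/(7k)$. By Lemma 5.1 and (17), a block started from $\hat s$ is within $\epsilon_1\|\hat s-s^*\|$ of the exact run from $\hat s$, both in its estimates and in its final state. By (10), the state error $\delta_l$ after $l$ blocks satisfies

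$$\delta_{l+1}\le\delta_l+\epsilon_1(R+\delta_l).$$

Thus $\delta_l\le((1+\epsilon_1)^k-1)R\le2k\epsilon_1R$. Using (10) again, each estimate has error at most $2\delta_l+\epsilon_1(R+\delta_l)\le7k\epsilon_1R=\epsilon R$. ■

## VI. Conclusions

We have shown that the sequential ADMM moves information by at most one hop per sweep, up to a Gaussian tail, and that a sweep can be reproduced at an asymptotic cost of one parallel round. On periodic networks, the worst-case speed is set by the random walk and no ordering changes it. Our results concern a fixed ordering, and the optimality of the round count is in the worst case over networks. We do not know whether the logarithmic work per round in Corollary 5.3 is necessary.
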